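\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newcommand{\alg}[1]{\textnormal{\scshape #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ALG}{\mathit{ALG}}

\begin{document}
\title{The Limit of Lookahead in Online Busy Time Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study online busy time scheduling of flexible jobs on identical machines that each run at most $g$ jobs at a time. A competitive ratio independent of $g$ and the job lengths requires lookahead, and the best published ratio, for a lookahead of one maximum processing time $p_{\max}$, is $9$. We determine what long lookahead can achieve. In the worst case over $g$ the answer is exactly $1+1/e\approx1.368$, in the following two senses.

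For arbitrary jobs and every $\varepsilon>0$, we give a randomized algorithm that looks $O_\varepsilon(p_{\max})$ time units ahead and has expected cost at most $(1+1/e+\varepsilon)\OPT+\varepsilon T$, where $T$ is the length of the time horizon. The additive term cannot be dropped. For integral data, we give a deterministic $(1+1/e+\varepsilon)$-competitive algorithm that sees the next $\mathrm{poly}(g,p_{\max},1/\varepsilon)$ jobs. In both settings, no finite lookahead gives a factor below $1+(1-1/g)/e$, even with randomization. Our algorithms solve NP-hard subproblems, so the bounds concern information rather than running time.
\end{abstract}

\section{Introduction}
A rented machine costs the same whether it runs one job or is fully loaded. Busy time scheduling asks how to time and group jobs under this kind of billing.

An instance is a set $J$ of $n$ jobs. Job $j$ has a release time $r_j$, a deadline $d_j$ and a processing time $p_j>0$. It runs without preemption on one machine and must start in its \emph{window} $[r_j,u_j]$, where $u_j=d_j-p_j$. It is \emph{rigid} if $r_j=u_j$. There is an unlimited supply of machines, each running at most $g$ jobs at a time. The cost of a schedule is its \emph{busy time}: the sum, over all machines, of the time during which the machine runs some job. The \emph{load} of job $j$ is $w_j=p_j/g$, and $w(A)=\sum_{j\in A}w_j$. Every schedule for $A$ costs at least $w(A)$, so $w(J)\le\OPT$. We write $T=\max_jd_j-\min_jr_j$ for the length of the horizon. An instance is \emph{integral} if all $r_j,d_j,p_j$ are integers.

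An online algorithm knows an upper bound $p_{\max}$ on the processing times. With \emph{time lookahead} $\ell$, it learns job $j$ at time $r_j-\ell$. With \emph{job lookahead} $K$, it knows the released jobs and the next $K$ jobs in order of release, or all remaining jobs if there are fewer. Randomized algorithms face an oblivious adversary.

The offline problem is NP-hard already for rigid jobs and $g=2$~\cite{WZ}, and Chang et al.\ gave a $3$-approximation for flexible jobs~\cite{CKM}. For the online problem with $g=\infty$, Koehler and Khuller gave a $5$-competitive algorithm~\cite{KK} and Liu and Tang a deterministic lower bound of $4$~\cite{LT}. Liu et al.\ studied randomization for uniform jobs~\cite{LKT}.

For bounded $g$ and no lookahead, Shalom et al.\ proved a deterministic lower bound of $g$~\cite{SVWYZ}. Azar and Vainstein showed that the ratio for rigid jobs is $\Theta(\sqrt{\log\mu})$, where $\mu$ is the ratio of the extreme processing times~\cite{AV}. Lookahead removes these obstacles. Koehler and Khuller obtained ratio $12$ with time lookahead $2p_{\max}$~\cite{KK}. Albers and van der Heijden, whose paper is our starting point, obtained ratio $9$ with time lookahead $p_{\max}$~\cite{AH}. We know of no earlier lower bound for this model, and of no result on how far longer lookahead can reduce the ratio.

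Two further works are related. Buchbinder et al.\ studied rigid jobs with load predictions~\cite{BFMMN}. They measure the average number of busy machines, so their bounds, like ours, have an additive term proportional to $T$. Christou et al.\ studied the total flow time of equal jobs on a single batching server~\cite{CCSACS}. They showed that the ratio tends to $1$ with growing lookahead if batches are unbounded, but not if they are bounded. We find the same dichotomy for busy time and identify the limiting constant.

\subsection{Our contributions}
We show that the limit of lookahead is $1+1/e$.

Section~\ref{sec:time} treats time lookahead. For every $g$ and arbitrary real data, a randomized algorithm with lookahead $(1/\varepsilon)^{O(1/\varepsilon)}p_{\max}$ has expected cost at most $(1+1/e+\varepsilon)\OPT+\varepsilon T$ (Theorem~\ref{thm:main}). The additive term amounts to $\varepsilon$ extra machines on average. No finite lookahead gives such a guarantee with $1+1/e$ replaced by a constant below $1+(1-1/g)/e$ (Theorem~\ref{thm:lb}). Without the additive term, no time lookahead gives a ratio below $e$ for all $g$ (Theorem~\ref{thm:additive}). We also give a simple randomized algorithm for short lookahead (Theorem~\ref{thm:short}). On instances with $\OPT\ge T$, it has ratio $3.5$ with the lookahead $p_{\max}$ of~\cite{AH}.

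Section~\ref{sec:job} treats job lookahead, where no additive term is needed. On integral instances, a deterministic algorithm with job lookahead polynomial in $g$, $p_{\max}$ and $1/\varepsilon$ is $(1+1/e+\varepsilon)$-competitive (Theorem~\ref{thm:det}). The lower bound of Theorem~\ref{thm:lb} applies here too.

Our bounds meet as $g\to\infty$; for fixed $g$ they differ by $1/(eg)$. We make no claim on running times, and we do not determine the best ratio under time lookahead without an additive term.

The constant comes from online matching. Lookahead makes jobs with short windows an offline problem. Their machines have spare capacity, and the algorithm must decide which jobs with long windows should use it. Our lower bound embeds the triangular instance of Karp et al.~\cite{KVV} into processing times and deadlines. Our algorithms use water-filling with the exponential potential known from online matching~\cite{KP,BJN}, as well as the shifting technique~\cite{HM}. The main work is to turn a fractional mixture of schedules into one non-preemptive schedule without losing a constant factor.

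\section{Time lookahead}\label{sec:time}
We begin with the lower bounds and then give two algorithms. The following observation is used throughout.

\begin{lemma}\label{lem:flush}
If the windows of the jobs in $A$ contain a common time $t$, then $A$ can be started at $t$ on new machines at cost at most $w(A)+p_{\max}$.
\end{lemma}
\begin{proof}
Sort the jobs by non-increasing length and give each machine $g$ consecutive jobs. The first machine costs at most $p_{\max}$. Every other machine costs at most the load of the previous one. \qed
\end{proof}
We call this operation \emph{flushing} $A$ at time $t$.

\subsection{Lower bounds}
\begin{theorem}\label{thm:lb}
Fix $g\ge2$ and $1\le\rho<1+(1-1/g)/e$. There are $P$ and $\eta>0$ such that the following holds for all $\ell,K,\beta$. For every randomized algorithm with both time lookahead $\ell$ and job lookahead $K$, there is an integral instance with processing times at most $P$ and $\OPT\ge\eta T$ on which $\E[\ALG]>\rho\OPT+\beta$.
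\end{theorem}
Since $\varepsilon T\le(\varepsilon/\eta)\OPT$ on these instances, the bound persists if an additive term $\varepsilon T$ with sufficiently small $\varepsilon$ is allowed.

\begin{proof}
By Yao's principle it suffices to consider a deterministic algorithm on a random instance. Take a complete $b$-ary tree of depth $b$. Let it have $N$ nodes and leaves $1,\dots,m$ from left to right. Put $q_i=b^i$ and $P=q_m$, and let $V$ be a large multiple of $P$. At time $0$ we release, for each leaf $i$, a \emph{class} of $(g-1)V/q_i$ jobs of length $q_i$.

Every inner node marks one child, independently and uniformly at random. A node is \emph{active} if neither it nor an ancestor is marked. For a node $v$ let $q(v)$ be the largest $q_i$ in its subtree. Let $\kappa_v=b^{b-\delta-1}$ if $v$ has depth $\delta<b$, and $\kappa_v=1$ if $v$ is a leaf.

Each node $v$ has a \emph{stage}, and the stages follow one another in preorder. The stage starts with $\kappa_vV/q(v)$ intervals of length $q(v)$, each followed by a gap of length $P$. If $v$ is active, each of these intervals holds one rigid job, called a \emph{carrier}. Otherwise they are empty. In both cases the stage ends with $K$ consecutive rigid unit jobs and a gap of length $\lceil\ell\rceil+1$. The deadline of class $i$ is the end of the stage of leaf $i$.

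\emph{The optimum.} An inactive leaf lies below the marked child of exactly one active node $v$, and this child has $\kappa_v$ leaves. The classes of these leaves exactly fill the $g-1$ free places beside the carriers of $v$. The class of an active leaf fills the places beside its own carriers. Hence the carriers have total length $mV$, and
\[
 mV\le\OPT\le mV+KN.
\]
For large $V$ we have $T\le3PN\cdot mV$, so we can take $\eta=1/(3PN)$.

\emph{The algorithm.} Call work of a class \emph{shared} if it is processed while a carrier runs on the same machine. Measure work in units of $(g-1)V$, so that each class has one unit. The algorithm pays $mV$ for the carriers and at least $(1-1/g)V$ for each unit that is not shared.

Consider the stage of $v$. Classes to the left of the subtree of $v$ have expired. A job of a class to the right is at least $b$ times as long as the carriers of $v$, and no job overlaps two carriers. So over all stages, such jobs share at most $m/b$ units. For a leaf $i$ in the subtree of $v$, let $y_{v,i}$ be the work of class $i$ shared in this stage. Then $\sum_iy_{v,i}\le\kappa_v$, and the sum is $0$ if $v$ is inactive.

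Until the last carrier interval of $v$ ends, the unit jobs and the final gap hide all later stages. So $y_{v,i}$ is independent of the marks chosen by $v$ and its descendants. Put $\lambda=1-1/b$. If $v$ is active and has depth $\delta$, then $i$ is inactive with probability $1-\lambda^{b-\delta}$. The active nodes of depth $\delta<b$ have $\sum_v\kappa_v=m\lambda^\delta/b$, and there are $m\lambda^b$ active leaves. We count one unit for each active leaf and $\sum_vy_{v,i}$ for each inactive leaf $i$. The expected shared work is then at most
\[
 \frac mb+m\lambda^b+\sum_{\delta=0}^{b-1}\frac{m\lambda^\delta}{b}\bigl(1-\lambda^{b-\delta}\bigr)=m\Bigl(1-\lambda^b+\frac1b\Bigr).
\]
Therefore $\E[\ALG]\ge mV\bigl(1+(1-1/g)(\lambda^b-1/b)\bigr)$. Since $\lambda^b\to1/e$, choosing first $b$ and then $V$ large proves the theorem. \qed
\end{proof}

Instances that are idle almost all the time are harder. The next proof embeds online bidding~\cite{CKNY}, in the spirit of the lower bounds for aggregation on a path~\cite{MLA}.

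\begin{theorem}\label{thm:additive}
For every $\rho<e$ there are $g$ and $p_{\max}$ such that no randomized algorithm with finite time lookahead satisfies $\E[\ALG]\le\rho\OPT+O(1)$ on all instances.
\end{theorem}
\begin{proof}
Fix $\lambda>1$ and an integer $h$, and let $p_{\max}=\lambda^h$ and $g>h$. We play $H$ games. A game on an interval $[a,a+(h+2)D)$ releases jobs $0,\dots,h$ at time $a$. Job $i$ has length $\lambda^i$ and deadline $t_i=a+(i+1)D$. We draw $X\in\{0,\dots,h\}$ with $\Pr[X\ge i]=\lambda^{-i}$ and play the next game on the middle third of $[t_X,t_X+D)$. The first interval is so long that $D/3>\ell+(h+2)p_{\max}$ in every game.

Offline, we start jobs $0,\dots,X$ of each game at their release and flush all other jobs at the beginning of the last game. This gives
\[
 \E[\OPT]\le H\bigl(1+h(1-1/\lambda)+(h+1)p_{\max}/g\bigr)+p_{\max}.
\]

Now fix a deterministic algorithm, a game, and the outcomes of the earlier games. Consider the run with $X=h$. In this run, choose for each $i$ a time $t_i'\in[t_i,t_i+(h+2)p_{\max}]$ at which no job of the game is running. Every run with $X\ge i$ agrees with this run until $t_i'$, and its next game begins later.

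Let $i_1=0$. Let $j_s\ge i_s$ be the largest job of the game run before $t'_{i_s}$, and let $i_{s+1}=j_s+1$, until $j_s=h$. The jobs $j_s$ run at disjoint times, and $j_s$ is paid for before the next game whenever $X\ge i_s$. Since $\lambda^x\ge ex\ln\lambda$, the expected cost of the game is at least
\[
 \sum_s\lambda^{j_s-i_s}\ge\frac{e\ln\lambda}{\lambda}\sum_s(j_s-i_s+1)=\frac{e(h+1)\ln\lambda}{\lambda}.
\]
For large $h$, then large $g$, then large $H$, the ratio approaches $e\ln\lambda/(\lambda-1)$. This tends to $e$ as $\lambda\to1$. \qed
\end{proof}

\subsection{Online busy time with short lookahead}
For the rest of Section~\ref{sec:time} we scale time so that $p_{\max}=1$. Cut time into half-open \emph{cells} of length $\Delta\ge1$, with a uniformly random offset. The \emph{first} and \emph{last} cell of job $j$ are those containing $r_j$ and $u_j$. The job is \emph{local} if they coincide and \emph{mobile} otherwise.

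Let $Z$ be a cell and $S$ a set of mobile jobs whose windows meet $Z$. Let $c_Z(S)$ be the least cost of scheduling $S$ and the local jobs of $Z$ with all start times in the closure of $Z$. Fix an optimal schedule. Let $O_Z$ be its cost when restricted to the jobs it starts in $Z$, and let $A_Z$ be the mobile jobs among these.

In $\sum_ZO_Z$, a busy moment of a machine is counted twice only if it lies within one time unit after a cell boundary. Hence
\begin{equation}\label{eq:cut}
 \E\Bigl[\sum_ZO_Z\Bigr]\le(1+1/\Delta)\OPT.
\end{equation}
The expected number of cell boundaries in the horizon is $T/\Delta$.

\begin{theorem}\label{thm:short}
For every $g$ and $\ell\ge p_{\max}$, there is a randomized algorithm with time lookahead $\ell$ and
\[
 \E[\ALG]\le\Bigl(1+\frac{p_{\max}}{\ell}\Bigr)\OPT+\frac{w(J)}2+\frac{p_{\max}}{\ell}\,T.
\]
\end{theorem}
\begin{proof}
Take $\Delta=\ell$. A mobile job is \emph{available} in $Z$ if its window meets $Z$ and it was not scheduled in an earlier cell. At the beginning of $Z$, choose a set $S_Z$ of available jobs that minimizes $c_Z(S_Z)-w(S_Z)/2$ and run the corresponding schedule. Flush the other available jobs whose last cell is $Z$.

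Comparing $S_Z$ with the set $A_Z'$ of available jobs in $A_Z$ gives
\[
 c_Z(S_Z)\le O_Z+w(S_Z)/2-w(A'_Z)/2.
\]
A job in some $S_Z$ contributes at most $w_j/2$ to the sum of these bounds. A flushed job was available throughout its window, so it lies in some $A_Z'$ and contributes $w_j-w_j/2$. Each flush costs one more unit by Lemma~\ref{lem:flush}. Now apply~\eqref{eq:cut}. \qed
\end{proof}
For $g=\infty$ the term $w(J)/2$ vanishes and the factor tends to $1$ as $\ell$ grows. The loss in Theorem~\ref{thm:lb} is thus caused by bounded parallelism.

\subsection{Online busy time with long lookahead}
To improve $1/2$ to $1/e$, we replace the fixed reward $w_j/2$ by one that decreases as job $j$ is fractionally served. We state this step abstractly, because Section~\ref{sec:job} uses it too.

\subsubsection{Water-filling.}
There is a sequence of rounds. Each round offers finitely many \emph{options} $\sigma$, each with a cost $c(\sigma)$ and a set of jobs from a ground set $J'$. A job may have a \emph{final} round, which is announced when it is reached and after which the job appears in no option. Write $x^+=\max\{x,0\}$ and define
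\[
 \psi(x)=(1-e^{x-1})^+,\qquad\Psi(x)=\int_0^x\psi(s)\,ds.
\]
For all $x\ge0$ we have
\begin{equation}\label{eq:psi}
 (1-x)^++\Psi(x)-\psi(x)=1/e\qquad\text{and}\qquad\psi(x)\le(1-x)^+.
\end{equation}

Each job has a \emph{level} $x_j$, initially $0$. In each round we choose a distribution over the options, with marginals $z_j=\Pr[j\in\sigma]$, that minimizes
\[
 \E[c(\sigma)]-\sum_{j:\text{ round not final}}w_j\Psi(x_j+z_j)-\sum_{j:\text{ round final}}w_j(1-x_j)^+z_j.
\]
We then add $z_j$ to $x_j$ for every job whose final round this is not. Let $X_j$ be the last value of $x_j$. Let $y_j$ be the marginal of $j$ in its final round, or $0$ if it has none. With $\sigma_t$ drawn from the distribution of round $t$, define the \emph{fractional cost}
\[
 F=\sum_t\E[c(\sigma_t)]+\sum_{j\in J'}w_j(1-X_j)^+(1-y_j).
\]

\begin{lemma}\label{lem:water}
Choose any option $\sigma_t^*$ in each round $t$, and let $U\subseteq J'$ be the jobs in none of them. Then $F\le\sum_tc(\sigma_t^*)+w(U)+w(J')/e$.
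\end{lemma}
\begin{proof}
Let $\pi_{jt}=(1-X_j)^+$ if $t$ is the final round of $j$. Otherwise let $\pi_{jt}$ be the value of $\psi$ at the level of $j$ after round $t$. Shifting probability towards $\sigma_t^*$ does not decrease the objective, so its derivative in this direction is nonnegative. That is,
\[
 \E[c(\sigma_t)]\le c(\sigma_t^*)+\sum_jw_j\pi_{jt}z_{jt}-\sum_{j\in\sigma_t^*}w_j\pi_{jt}.
\]
Since $\psi$ is non-increasing, $\sum_t\pi_{jt}z_{jt}\le\Psi(X_j)+(1-X_j)^+y_j$. By~\eqref{eq:psi} and the same monotonicity, $\pi_{jt}\ge\psi(X_j)$ for all $t$. Summing over the rounds gives
\[
 F\le\sum_tc(\sigma_t^*)+\sum_{j\in J'}w_j\bigl((1-X_j)^++\Psi(X_j)-\psi(X_j)\bigr)+\sum_{j\in U}w_j\psi(X_j).
\]
The lemma follows from~\eqref{eq:psi} and $\psi\le1$. \qed
\end{proof}

\subsubsection{The algorithm.}
Fix an odd integer $k\ge3$ and put $R=k^{26}$. Draw $a\in\{1,\dots,k\}$ and an offset in $[0,R^{k+1})$, independently and uniformly. Starting from this offset, cut time into cells of length $\Delta=R^a$ and into \emph{phases} of $R$ cells each. Let $B=k^3\Delta$.

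A phase is \emph{interior} for job $j$ if it lies strictly between the phases containing $r_j$ and $u_j$. A cell is \emph{admissible} for a mobile job if it is the first cell, the last cell, or a cell of an interior phase.

We run water-filling on the mobile jobs with the cells as rounds. The options of $Z$ are the sets $S$ with $w(S)\le B$ such that $Z$ is admissible for all jobs of $S$. Option $S$ costs $c_Z(S)$. The final round of a job is its last cell. Once the cells are fixed, this process is deterministic.

We sample one set $S_Z$ per cell, independently, and use its optimal schedule. A job may be sampled in several cells. If $j\in S_Z$ and $Z$ lies in an interior phase of $j$, we therefore do not run $j$ there. We regard its interval on its machine as an empty \emph{slot} of length $p_j$, \emph{generated} by $j$. Several jobs can run back to back in a slot without increasing the cost or violating the capacity.

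Let $f_j$ be the marginal of $j$ in its first cell, and draw $\theta_j$ uniformly and independently from $[0,1-f_j+1/k)$. Suppose that an interior phase $\Phi$ raises the level of $j$ from $x$ to $x'$. We \emph{call} $j$ in $\Phi$ if $j$ was not sampled in its first cell and $x\le f_j+\theta_j<x'$. Each job is called at most once.

To fill the slots, divide the jobs into $k^2$ \emph{groups} by the value of $\lfloor\log_{1+1/k}(1/p_j)\rfloor\bmod k^2$. Two lengths in one group differ by a factor of less than $1+1/k$, or of at least $(1+1/k)^{k^2-1}\ge k$. Order the jobs of each group by non-increasing length, breaking ties by index.

\begin{algorithm}[ht]
\caption{\alg{SampleAndCall}, executed at the beginning of each phase $\Phi$}
\DontPrintSemicolon
Run water-filling on the cells of $\Phi$ and sample the sets $S_Z$\;
Schedule the local jobs, and the jobs sampled in their first cell, as in the sampled schedules\;
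\For{each called job $j$, in the order of its group}{
 Append $j$ to a slot of $\Phi$ that is generated by its group and has room for it; if there is none, \emph{reject} $j$\;
}
Flush, at the beginning of $\Phi$, the rejected jobs and the jobs put into slots of the last cell of $\Phi$\;
\For{each unscheduled mobile job $j$ whose last cell $Z$ lies in $\Phi$}{
 If $j\in S_Z$, schedule $j$ as sampled; otherwise flush $j$ at the beginning of $Z$\;
}
\end{algorithm}

Lookahead $R^{k+1}$ suffices for these steps. The window of a called job contains the closure of $\Phi$, and the slots that remain in use lie within $\Phi$. Hence the schedule is feasible.

\subsubsection{Analysis.}
We first show that restricting the options loses little. For cells with a large load we need that large sets of jobs pack almost perfectly. Similar statements, with additive terms depending on $g$ or $\mu$, appear in~\cite{BKKRT,BFMMN}. Our proof uses the standard device of shifted dyadic grids.

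\begin{lemma}\label{lem:pack}
A set $A$ of jobs released in $[0,1)$ can be started at their release times at cost at most $(1+3/k)w(A)+2k^2$.
\end{lemma}
\begin{proof}
For job $j$, take the smallest $\lambda\ge p_jk/(k-1)$ of the form $\alpha2^{-c}$, with an integer $c\ge0$ and $\alpha\in\{1+i/k:0\le i<k\}$. Then $\lambda\le p_j(k+1)/(k-1)\le(1+3/k)p_j$. Let $h\lambda/k$ be the largest multiple of $\lambda/k$ not exceeding $r_j$. The job runs inside the interval $I_j=[h\lambda/k,h\lambda/k+\lambda)$.

Since $k$ is odd, $h=mk+2^cs$ for integers $m$ and $0\le s<k$. Thus $I_j$ is the image of the dyadic interval $[m2^{-c},(m+1)2^{-c})$ under $x\mapsto\alpha(x+s/k)$. So the pairs $(\alpha,s)$ split the intervals into $k^2$ laminar families.

In each family, order the jobs by non-increasing $|I_j|$. The \emph{rank} of $j$ is the number of jobs up to and including $j$ whose interval contains $I_j$. Put $j$ on machine $\lceil\text{rank}/g\rceil$ of the family. The $n(t)$ intervals containing a time $t$ have ranks $1,\dots,n(t)$. Hence the capacity is respected and at most $n(t)/g+1$ machines are busy. Integrating over $[0,2)$ and summing over the families gives the bound. \qed
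\end{proof}

\begin{lemma}\label{lem:frac}
Over the random choice of the cells, $\E[F]\le(1+7/k)\OPT+w(J)/e$.
\end{lemma}
\begin{proof}
Call a mobile job \emph{bad} if the optimal schedule starts it in a cell that is not admissible for it. Its start time then shares a phase, but not a cell, with $r_j$ or with $u_j$. For a fixed offset, the partitions into intervals of lengths $R,\dots,R^{k+1}$ are nested. So each of these two events occurs for at most one $a$, and a job is bad with probability at most $2/k$.

We choose one option per cell for Lemma~\ref{lem:water}. If $w(A_Z)\le B$, we take $A_Z$ without its bad jobs, at cost at most $O_Z$. Otherwise we take the empty set. Let $L_Z$ be the local jobs of $Z$. Apply Lemma~\ref{lem:pack} to the $\Delta$ unit intervals of $Z$ and use $2k^2\Delta=2B/k<2w(A_Z)/k$. This gives
\[
 c_Z(\emptyset)+w(A_Z)\le(1+3/k)\bigl(w(L_Z)+w(A_Z)\bigr)\le(1+3/k)O_Z.
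\]
Therefore $F\le(1+3/k)\sum_ZO_Z+w(\text{bad jobs})+w(J)/e$. By~\eqref{eq:cut} and $\Delta\ge k$, the first two terms have expectation at most
\[
 \bigl((1+3/k)(1+1/k)+2/k\bigr)\OPT\le(1+7/k)\OPT. \tag*{\qed}
\]
\end{proof}

Next we show that nearly all called jobs fit into the slots. No bound on the number of distinct lengths is needed.

\begin{lemma}\label{lem:slots}
Fix the cells and a phase $\Phi$. The expected load of the jobs that are called in $\Phi$ and then flushed is at most $4R\Delta/k$ plus $1/k$ times the expected load of the jobs called in $\Phi$.
\end{lemma}
\begin{proof}
Fix a group, restricted to the jobs for which $\Phi$ is interior, and let $A$ range over the prefixes of its order. Let $D(A)$ be the load of the jobs of $A$ that are called in $\Phi$. Let $H(A)=\sum_{Z\subseteq\Phi}w(A\cap S_Z)$, which is the total length of the slots generated by $A$, divided by $g$.

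\emph{Packing.} Let $j$ be the last rejected job of the group, if any, and let $A$ be the prefix ending with $j$. Every slot generated by $A$ has length at least $p_j$, and it has less than $p_j$ room when $j$ is rejected. If its length is at least $kp_j$, it is filled to a fraction of at least $1-1/k$. Otherwise its length is below $(1+1/k)p_j$ and it holds a job of length at least $p_j$, so the same is true. The rejected load of the group is therefore at most
\begin{equation}\label{eq:reject}
 D(A)-(1-1/k)H(A)\le\bigl(D(A)-H(A)\bigr)^++D(A)/k.
\end{equation}

\emph{Moments.} Fix any prefix $A$. Let $z_j$ be the sum of the marginals of $j$ over the cells of $\Phi$, and let $\nu(A)=\sum_{j\in A}w_jz_j=\E[H(A)]\le RB$. As $H(A)$ is a sum of $R$ independent variables in $[0,B]$, we have $\Var H(A)\le RB^2$.

Let $\gamma_j\le z_j/(1-f_j+1/k)$ be the probability that $\theta_j$ falls into the range belonging to $\Phi$. Job $j$ is called with probability $(1-f_j)\gamma_j\le z_j$, so $\E[D(A)]\le\nu(A)$. Given the sampled sets, the calls are independent. So the expected conditional variance of $D(A)$ is at most $\sum_{j\in A}w_j^2z_j\le RB^2$.

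The conditional mean of $D(A)$ is $\sum_{j\in A}w_j\gamma_j-\sum_ZY_Z$. Here $Y_Z$ is the sum of $w_j\gamma_j$ over the jobs $j\in A\cap S_Z$ with first cell $Z$. The $Y_Z$ are independent and lie in $[0,B]$. Since $\gamma_j\le kz_j$,
\[
 \Var\sum_ZY_Z\le B\sum_Z\E[Y_Z]\le Bk\nu(A)\le kRB^2.
\]
Thus $\Var D(A)\le(k+1)RB^2$. The standard deviations of $D(A)$ and $H(A)$, for any two prefixes, add up to at most $(\sqrt{k+1}+1)B\sqrt R\le kB\sqrt R$.

\emph{All prefixes at once.} Divide the prefixes into at most $2k^6$ blocks by the value of $\lfloor k^6\nu(A)/(RB)\rfloor$. Let $A^-$ and $A^+$ be the shortest and the longest prefix of a block. Every $A$ in this block satisfies
\begin{align*}
 D(A)-H(A)&\le D(A^+)-H(A^-)\\
 &\le\bigl|D(A^+)-\E D(A^+)\bigr|+\bigl|H(A^-)-\E H(A^-)\bigr|+RB/k^6.
\end{align*}
Since $\sqrt R=k^{13}$, it follows that
\[
 \E\Bigl[\max_A\bigl(D(A)-H(A)\bigr)^+\Bigr]\le2k^7B\sqrt R+RB/k^6=3RB/k^6.
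\]
Summed over the $k^2$ groups, this is $3R\Delta/k$. The slots of the last cell hold a load of at most $B\le R\Delta/k$. Together with~\eqref{eq:reject}, this proves the lemma. \qed
\end{proof}

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1/2]$ there is an $L=(1/\varepsilon)^{O(1/\varepsilon)}$ such that, for every $g$ and every instance, \alg{SampleAndCall} with time lookahead $Lp_{\max}$ satisfies
\[
 \E[\ALG]\le(1+\varepsilon)\OPT+\frac{w(J)}e+\varepsilon T\le\Bigl(1+\frac1e+\varepsilon\Bigr)\OPT+\varepsilon T.
\]
\end{theorem}
\begin{proof}
Fix the cells. A mobile job is flushed in its last cell if it is not sampled in its first cell, never called, and not sampled in its last cell. By independence, this has probability
\[
 (1-f_j)\,\frac{(1-X_j+1/k)^+}{1-f_j+1/k}\,(1-y_j)\le(1-X_j)^+(1-y_j)+\frac1k.
\]
So the sampled schedules and the load of these jobs together have expected cost at most $F+w(J)/k$.

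Now take expectations over the cells as well. A phase with a call begins inside the horizon, and for each $a$ the expected number of such beginnings is $T/(R\Delta)$. By Lemma~\ref{lem:slots}, the called jobs that are flushed have expected load at most $w(J)/k+4T/k$. All flushes occur at cell boundaries inside the horizon. By Lemma~\ref{lem:flush}, their cost beyond their load is at most $T/k$ in expectation. With Lemma~\ref{lem:frac} we obtain
\[
 \E[\ALG]\le(1+9/k)\OPT+w(J)/e+5T/k.
\]
Take the smallest odd $k\ge9/\varepsilon$ and $L=R^{k+1}$. \qed
\end{proof}

\section{Job lookahead}\label{sec:job}
We now consider integral instances and write $P=p_{\max}$. Since there are only $P$ lengths, jobs of equal length can exchange their slots. This allows deterministic rounding and polynomial lookahead.

Some optimal schedule has integral start times. To see this, replace each start time $s$ by $\lfloor s+\theta\rfloor$ for one uniform $\theta\in[0,1)$. This preserves feasibility and does not increase the expected cost. All times below are integers. We use the parameters
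\begin{gather*}
 M=\lceil4gP/\varepsilon\rceil,\qquad\Lambda=MP,\qquad R=(80\Lambda PM^2)^2,\qquad m_a=3\Lambda MR^a,\\
 C=80\Lambda P^2Mm_2\sqrt R+3\Lambda P,\qquad K=2CM.
\end{gather*}
If $n\le K$, the algorithm sees the whole instance at the first release time and schedules it optimally. So assume $n>K$.

\subsection{The algorithm}
\subsubsection{Epochs.}
Let $t_1=\min_jr_j$. Let $t_{i+1}$ be the release time of the $K$-th job released after $t_i$, or $\infty$ if there is none. The number $N$ of finite $t_i$ is at most $2n/K$. At time $t_i$ the algorithm knows $t_{i+1}$ and all jobs released in the \emph{epoch} $[t_i,t_{i+1})$. The \emph{padded window} of job $j$ is $[r_j-\Lambda,u_j+\Lambda]$. A job is \emph{crossing} if its padded window contains some $t_i$, and \emph{inner} otherwise.

\subsubsection{Cells and phases.}
List the inner jobs of an epoch by release time. For $0\le a\le3$, let $G_a$ be the set of release times at positions divisible by $m_a$, so that $G_0\supseteq\dots\supseteq G_3$. The \emph{scale} of an inner job is the largest $a$ for which its padded window meets $G_a$, or $-1$ if there is none. Choose $a\in\{0,1,2\}$ so that the jobs of scale $a$ carry at most a third of the inner load of the epoch.

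The points of $G_a$ cut the epoch into half-open \emph{cells}, and those of $G_{a+1}$ cut it into \emph{phases} of at most $R$ cells. An inner job is \emph{local}, \emph{direct} or \emph{wide} if its scale is less than, equal to or greater than $a$. In this section, \emph{mobile} means wide or crossing. The construction has two properties.
\begin{itemize}
\item The padded window of a local job lies inside one cell, and each cell has fewer than $m_a$ local jobs.
\item The padded window of a mobile job contains a phase boundary, and that of a direct job contains a cell boundary.
\end{itemize}

\subsubsection{Plans.}
A \emph{plan} for an epoch gives each cell $Z$ a feasible schedule on its own machines, with all start times in $Z$. This schedule contains the local jobs of $Z$ and at most $Mm_a$ mobile jobs. No job appears twice in a plan. The cost of a plan is its busy time plus the load of the wide jobs of the epoch that it omits.

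We run water-filling with the epochs as rounds, the plans as options and the crossing jobs as ground set. There are no final rounds. For a wide job, let $X_j$ be the probability that the plan of its epoch contains it. Then
\begin{equation}\label{eq:F}
 F=(\text{expected busy time of all plans})+\sum_{j\text{ mobile}}w_j(1-X_j)^+.
\end{equation}

\subsubsection{Rounding.}
Describe the schedule of a cell by a vector $v\in\mathbb R^{P+1}$. Its entries are the busy time divided by $P$ and, for each length, the number of mobile jobs of that length. The entries are nonnegative and sum to at most $3Mm_a$. Hence $\|v-\E v\|_2\le B:=5Mm_a$.

We go through the cells of a phase in order and keep the sum $D$ of the vectors $v-\E v$ chosen so far. For the next cell we choose a schedule from the support of its distribution with $\langle D,v-\E v\rangle\le0$. One exists, because this inner product has mean $0$. Each cell increases $\|D\|_2^2$ by at most $B^2$, so throughout the phase
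\begin{equation}\label{eq:disc}
 \|D\|_2\le B\sqrt R.
\end{equation}

\subsubsection{Execution.}
The local jobs run as in the chosen schedules, and the positions of mobile jobs become slots. We go through the slots in order of start time. Each takes, among the unmatched mobile jobs of its length whose window contains its start, one with the smallest $u_j$. By Glover's theorem on convex bipartite graphs~\cite{Glover}, this rule yields a maximum matching between slots and mobile jobs.

A \emph{departure time} is a time within $\Lambda$ of a cell boundary. The window of every job that is not local contains one. Each direct job and each unmatched mobile job is flushed at the last departure time in its window. This can be done online. Since $t_{i+1}$ is a departure time, a job flushed in epoch $i$ has $u_j<t_{i+1}$. Whether it is matched is therefore known at time $t_i$.

\subsection{Analysis}
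\begin{lemma}\label{lem:detfrac}
$F\le\OPT+Pn/M+w(\text{crossing jobs})/e$.
\end{lemma}
\begin{proof}
Sort the jobs on each machine of an integral optimal schedule by start time, and move to a new machine after every $M$ jobs. Each such cut adds at most $P$ to the cost. Split the resulting machines into their maximal busy periods, which we call \emph{pieces}. The pieces have total length at most $\OPT+Pn/M$. Each has at most $M$ jobs and length at most $\Lambda$.

If a piece contains a local job, all its start times lie in the padded window of that job, and hence in its cell. We add the piece, without its direct jobs, to the schedule of this cell. A cell receives fewer than $m_a$ pieces, so this defines a plan for each epoch. The omitted mobile jobs lie in the remaining pieces, whose total length is at least their load. Now apply Lemma~\ref{lem:water}. \qed
\end{proof}

Let $\Gamma$ be the sum of $4B\sqrt R$ over all phases. An epoch with $n_i$ inner jobs has at most $n_i/(m_aR)+1$ phases, so
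\begin{equation}\label{eq:gamma}
 \Gamma\le20Mn/\sqrt R+20Mm_2\sqrt R\,N.
\end{equation}

\begin{lemma}\label{lem:detround}
The busy time of the chosen schedules plus the load of the unmatched mobile jobs is at most $F+4\Lambda P^2\Gamma$.
\end{lemma}
\begin{proof}
By~\eqref{eq:disc}, the busy time exceeds its expectation by at most $P\Gamma$.

Fix a length $q$ and a time interval $I$ inside a phase. The number of slots of length $q$ that start in $I$ falls short of its expectation under the random plan by at most $4B\sqrt R$. Indeed, by~\eqref{eq:disc} the cells contained in $I$ lose at most $2B\sqrt R$. Each of the at most two partial cells has expectation at most $B$.

Let $A$ be a set of mobile jobs of length $q$, and let $U$ be the union of their windows. The expected number of slots of length $q$ starting in $U$ is at least $\sum_{j\in A}X_j$. Every padded window of a job in $A$ contains a phase boundary. So the part of its window in a phase $[\tau,\tau')$ is empty, starts in $[\tau,\tau+\Lambda]$, or ends in $[\tau'-\Lambda,\tau'-1]$. Hence $U$ meets each phase in at most $2\Lambda+1\le3\Lambda$ disjoint intervals. It follows that $A$ is adjacent to at least $\sum_{j\in A}X_j-3\Lambda\Gamma$ slots.

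By the deficiency form of Hall's theorem, a maximum matching misses at most $3\Lambda\Gamma+\sum_j(1-X_j)^+$ mobile jobs of length $q$, where the sum is over all mobile jobs of this length. Multiply by $q/g$, sum over $q$, and compare with~\eqref{eq:F}. \qed
\end{proof}

\begin{theorem}\label{thm:det}
For every $g$, $p_{\max}$ and $\varepsilon\in(0,1]$, there is a deterministic algorithm with job lookahead polynomial in $g$, $p_{\max}$ and $1/\varepsilon$ that satisfies $\ALG\le(1+1/e+\varepsilon)\OPT$ on every integral instance.
\end{theorem}
\begin{proof}
There are at most $n/m_0+N$ cell boundaries, and hence at most $3\Lambda(n/m_0+N)$ departure times. By Lemma~\ref{lem:flush}, the flushes cost their load plus at most $Pn/M+3\Lambda PN$. The direct jobs carry at most a third of the inner load, and $1/3<1/e$. By~\eqref{eq:gamma},
\[
 4\Lambda P^2\Gamma\le Pn/M+(C-3\Lambda P)N.
\]
Together with Lemmas~\ref{lem:detfrac} and~\ref{lem:detround}, this gives
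\[
 \ALG\le\OPT+w(J)/e+3Pn/M+CN.
\]
Finally, $CN\le n/M$ and $4Pn/M\le\varepsilon n/g\le\varepsilon\OPT$, because every job has length at least $1$. \qed
\end{proof}

By Theorem~\ref{thm:lb}, the constant $1+1/e$ in Theorems~\ref{thm:main} and~\ref{thm:det} is the smallest that holds for all $g$ and $p_{\max}$.

\end{document}
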